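\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{An elementary proof of the ``pretty strong'' converse\\ for degraded cqq-wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter [ISIT 2016] showed that a code of length $n$ for a finite-dimensional degraded classical-quantum-quantum wiretap channel $W$ has $\log M\le nP(W)+O(\sqrt{n\log n})$, provided that its transmission and privacy errors, in purified distance, satisfy $\epsilon+2\delta<1$. Here $M$ is the number of messages and $P(W)$ is the private capacity. We give a short proof from the inequalities of Chebyshev and Cauchy--Schwarz. It uses no smooth or R\'enyi entropies and no hashing.

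The argument also gives more: the remainder is $O(\sqrt n)$, and the bound holds whenever $\epsilon^2+\delta^2<1$, that is, up to the boundary of Winter's no-go region.
\end{abstract}

\section{Introduction}
The wiretap channel of Wyner~\cite{Wyner} and of Csisz\'ar and K\"orner~\cite{CK} is the basic model of information theoretic secrecy over a noisy link. Its quantum version was solved, in the limit of vanishing errors, by Devetak~\cite{Devetak} and by Cai, Winter and Yeung~\cite{CWY}. A strong converse says that the rate cannot be raised by tolerating fixed errors. For classical channels, such results are due to Tan and Bloch~\cite{TB} and Hayashi, Tyagi and Watanabe~\cite{HTW} in the degraded case, and to Tyagi and Watanabe~\cite{TW} in general.

For degraded channels with classical input and quantum outputs (cqq-channels), Winter~\cite{Winter16}, building on his work with Morgan~\cite{MW}, proved a ``pretty strong'' converse, valid for part of the range of errors. That proof draws on two chain rules for smooth entropies, a quasi-concavity lemma, two comparisons of min- and max-entropy, and the fully quantum asymptotic equipartition property. A hashing argument then reduces general codes to codes of constant type.

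In 2026, exponential strong converses for private communication were obtained by three methods. Wilde~\cite{Wilde} treated degradable quantum channels, combining privacy tests and a Gaussian filter with the polynomial method of Kondra \emph{et al.}~\cite{Kondra}. Beigi and Tomamichel~\cite{BT} treated all finite-dimensional channels whose environment goes to the eavesdropper, using polynomial approximation and one-shot coding theorems. Cheng, Hirche and Tomamichel~\cite{CHT} treated all finite-dimensional wiretap channels, through an integral representation of a new R\'enyi private information. These results reach far beyond our setting. In particular, the statements below about asymptotic \emph{rates} can be deduced from~\cite{CHT}, and we do not claim them as new.

Our contribution is a direct proof of Winter's theorem, with an explicit $O(\sqrt n)$ remainder, that needs none of this machinery. We write the eavesdropper's fidelity as an inner product, split it into three terms, and apply Cauchy--Schwarz to each.

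The ingredients are old. Dilating the degrading map, so that conditional entropies appear, goes back to Devetak and Shor~\cite{DS}, and is the starting point of~\cite{MW,Winter16}. Typical projectors of width $\sqrt n$, controlled by Chebyshev's inequality, are used as in Winter's quantum version~\cite{Winter99} of Wolfowitz's converse~\cite{Wolfowitz}. The operator that represents the fidelity is that of Fuchs and Caves~\cite{FC}. Changing a state by conjugation with such an operator is a familiar smoothing device~\cite{DR,DBWR,RLD}.

\section{Degraded cqq-wiretap channels and the converse}
A cqq-wiretap channel $W$ assigns to each letter $x$ of a finite alphabet $\cX$ a state $\rho_x^{BE}$ on finite-dimensional systems $B$ (Bob) and $E$ (Eve). A word $\bx\in\cX^n$ produces the tensor product of the states of its letters. We call $W$ \emph{degraded} if a single cptp map takes $\rho_x^B$ to $\rho_x^E$ for every $x$. Logarithms are natural, and we write
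\[
 H(\rho)=-\tr\rho\log\rho,\qquad
 F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad
 P(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)^2}
\]
for the entropy, the fidelity and the purified distance.

A code of length $n$ with $M$ messages is given by distributions $q(\bx|u)$ on $\cX^n$ and a POVM $(D_u)$ on $B^n$, where $u=1,\dots,M$. Let $U$ be the uniformly distributed message, $\widehat U$ Bob's outcome, and $\Delta^{U\widehat U}$ the uniform, perfectly correlated classical state. As in~\cite{Winter16}, the code has \emph{transmission error} $\epsilon$ and \emph{privacy error} $\delta$ if, for some state $\sigma$ on $E^n$,
\begin{equation}\label{eq:code}
 P(\rho^{U\widehat U},\Delta^{U\widehat U})\le\epsilon,\qquad
 P(\rho^{UE^n},\Delta^U\ox\sigma)\le\delta .
\end{equation}
With $M(n,\epsilon,\delta)$ the maximal size of such a code, the private capacity is
\[
 P(W)=\inf_{\epsilon,\delta>0}\ \liminf_{n\to\infty}\frac1n\log M(n,\epsilon,\delta).
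\]
For a distribution $t$ on $\cX$, put $\bar\rho_t=\sum_x t(x)\rho_x$ and $I(X{:}B)_t=H(\bar\rho_t^B)-\sum_x t(x)H(\rho_x^B)$, and likewise for $E$.

\begin{theorem}[Direct coding theorem~\cite{Devetak,CWY}]\label{thm:direct}
Every cqq-wiretap channel satisfies
\[
 P(W)\ \ge\ I(W):=\max_t\,\bigl[I(X{:}B)_t-I(X{:}E)_t\bigr].
\]
\end{theorem}

We prove the converse with $I(W)$ as the rate. Theorem~\ref{thm:direct} serves only to replace $I(W)$ by $P(W)$ at the end.

\begin{theorem}\label{thm:main}
Let $W$ be a degraded cqq-wiretap channel, and let $\epsilon,\delta\ge0$ satisfy $\epsilon^2+\delta^2<1$. Put $d=|B||E|^2$ and $\gamma=\sqrt{1-\delta^2}-\epsilon>0$. Then for every $n\ge1$,
\begin{equation}\label{eq:main}
 \log M(n,\epsilon,\delta)\le nP(W)+\frac{32\sqrt{dn}}{\gamma}+|\cX|\log(n+1)+2\log\frac2\gamma .
\end{equation}
If moreover $\epsilon,\delta>0$, then $\frac1n\log M(n,\epsilon,\delta)\to P(W)$.
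\end{theorem}

Since $\gamma\ge1-\epsilon-2\delta$, this contains~\cite[Thm.~2]{Winter16}: for a given channel, the constant in the remainder is bounded in terms of $1-\epsilon-2\delta$ alone. The limit statement has to be read with $\epsilon,\delta>0$ there too, as it can fail otherwise (see Section~\ref{sec:discussion}).

\medskip
We first make Eve's system a part of Bob's. Let $V:B\to E\ox R$ be a Stinespring isometry of the degrading map, with $|R|=|B||E|$, so that $E\ox R$ has dimension $d$. The conditions (\ref{eq:code}) and the number $I(W)$ involve only the marginals $\rho_x^B$ and $\rho_x^E$. We may therefore let $\rho_x$ denote $V\rho_x^BV^\dagger$ from now on, and conjugate the $D_u$ by $V^{\ox n}$. Then
\[
 \rho_x^E=\tr_R\rho_x,\qquad D_u\ge0,\qquad \sum_uD_u\le\one .
\]
We write $\rho_\bx=\rho_{x_1}\ox\cdots\ox\rho_{x_n}$, and let operators on $E^n$ act as the identity on $R^n$. The \emph{type} of $\bx$ is its empirical distribution; there are at most $(n+1)^{|\cX|}$ types.

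The only tool is a product of two typical projectors. Fix $\lambda>0$ and put $\eta=\sqrt{dn}/\lambda$.

\begin{definition}
For an invertible state $\tau$ on $E^nR^n$, let $\Pi$ be its spectral projector for the interval $[e^{-H(\tau)-\lambda},e^{-H(\tau)+\lambda}]$. Define $\Pi^E$ in the same way from $\tau^E=\tr_{R^n}\tau$. Set
\[
 K_\tau=\Pi^E\,\Pi,\qquad h(\tau)=H(\tau)-H(\tau^E).
\]
\end{definition}

\begin{lemma}\label{lem:typ}
The contraction $K=K_\tau$ satisfies
\begin{align}
 K\tau K^\dagger&\le e^{-h(\tau)+2\lambda}\,\tau^E\ox\one, \label{eq:a}\\
 \tr_{R^n}K\tau K^\dagger&\le\tau^E, \label{eq:b}\\
 \tr_{R^n}KK^\dagger&\le e^{h(\tau)+2\lambda}\,\one. \label{eq:c}
\end{align}
If $\bx$ has type $t$, and $\tau$ is either $\rho_\bx$ or $\bar\rho_t^{\ox n}$, then also
\begin{equation}\label{eq:d}
 \|(\one-K)\sqrt{\rho_\bx}\|_2\le2\eta .
\end{equation}
\end{lemma}

We verify these estimates after the main argument.

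\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a code and a state $\sigma$ as in (\ref{eq:code}). Let $\EE$ denote the average over $(u,\bx)$ with weights $q(\bx|u)/M$, and put
\[
 \omega_u=\sum_\bx q(\bx|u)\rho_\bx^E,\qquad
 f=\frac1M\sum_uF(\omega_u,\sigma),\qquad
 p=\EE\tr(\one-D_u)\rho_\bx .
\]
The privacy condition says that $f\ge\sqrt{1-\delta^2}$. If $s_u$ is the probability of decoding $u$ correctly, the transmission condition gives $1-\epsilon^2\le(\frac1M\sum_u\sqrt{s_u})^2\le\frac1M\sum_us_u=1-p$. Hence $f-\sqrt p\ge\gamma$. We shall show that for every code, every $\sigma$ and every $\lambda>0$,
\begin{equation}\label{eq:key}
 f\le\sqrt p+4\eta+\xi,\qquad\text{where}\quad
 \xi=\sqrt{\frac{(n+1)^{|\cX|}\,e^{nI(W)+4\lambda}}{M}} .
\end{equation}
The choice $\lambda=8\sqrt{dn}/\gamma$ makes $4\eta=\gamma/2$, so that $\xi\ge\gamma/2$. Taking logarithms and using Theorem~\ref{thm:direct} gives (\ref{eq:main}). For $\epsilon,\delta>0$, the matching lower bound on the rate holds by the definition of $P(W)$.

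With $q$, $(D_u)$, $\sigma$ and $\lambda$ fixed, both sides of (\ref{eq:key}) are continuous in the states $\rho_x$ on $E\ox R$. So in proving it we may assume that all $\rho_x$, and hence all $\omega_u$, are invertible.

\smallskip
\emph{The fidelity as an inner product.}
For operators $A,A'$ on $E^nR^n$ that depend on $(u,\bx)$, define
\[
 \langle A,A'\rangle=\EE\tr A^\dagger A'\rho_\bx,\qquad
 \|A\|^2=\langle A,A\rangle=\EE\tr A\rho_\bx A^\dagger .
\]
We have $\|\one\|=1$, and multiplying on the left by a contraction does not increase the norm. We use four such operators. They are the decoder $D_u$, and, with $t$ the type of $\bx$,
\begin{equation}\label{eq:G}
 G_u=\omega_u^{-1/2}\bigl(\omega_u^{1/2}\sigma\,\omega_u^{1/2}\bigr)^{1/2}\omega_u^{-1/2},\qquad
 S_\bx=K_{\rho_\bx},\qquad T_t=K_{\bar\rho_t^{\ox n}} .
\end{equation}
The operator $G_u$ is Hermitian and acts on $E^n$ only. It satisfies $G_u\omega_uG_u=\sigma$ and $\tr G_u\omega_u=F(\omega_u,\sigma)$. Thus $\|G\|=1$ and $f=\langle G,\one\rangle$. Now consider the identity
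\begin{equation}\label{eq:split}
 \langle G,\one\rangle=\langle G,\one-S\rangle+\langle\one-TD,\,GS\rangle+\langle\one,\,DT^\dagger GS\rangle ,
\end{equation}
which holds because $\langle G,S\rangle=\langle\one,GS\rangle$ and $\langle TD,GS\rangle=\langle\one,DT^\dagger GS\rangle$.

\smallskip
\emph{The first two terms.}
By (\ref{eq:d}), both $\|\one-S\|$ and $\|\one-T\|$ are at most $2\eta$. Since $(\one-D_u)^2\le\one-D_u$, we have $\|\one-D\|\le\sqrt p$, and so
\[
 \|\one-TD\|\le\|\one-T\|+\|T(\one-D)\|\le2\eta+\sqrt p .
\]
As $G_u$ acts on $E^n$ only, (\ref{eq:b}) gives
\[
 \|GS\|^2=\EE\tr G_u^2\,S_\bx\rho_\bx S_\bx^\dagger\le\EE\tr G_u^2\rho_\bx^E=\|G\|^2 .
\]

\smallskip
\emph{The third term.}
The number $h(\rho_\bx)$ depends only on the type $t$ of $\bx$; call it $h_t$, and put $\bar h_t=h(\bar\rho_t^{\ox n})$. Entropy is additive on product states, so
\[
 \bar h_t-h_t=n\bigl[I(X{:}B)_t-I(X{:}E)_t\bigr]\le nI(W).
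\]
For all $u$ and $t$, (\ref{eq:a}) gives
\[
 \sum_{\bx\text{ of type }t}q(\bx|u)\,G_uS_\bx\rho_\bx S_\bx^\dagger G_u
 \ \le\ e^{-h_t+2\lambda}\,G_u\omega_uG_u\ox\one
 \ =\ e^{-h_t+2\lambda}\,\sigma\ox\one .
\]
The right hand side no longer depends on the message. We can therefore use $\sum_uD_u^2\le\one$, and then (\ref{eq:c}):
\begin{align*}
 \|DT^\dagger GS\|^2
 &\le\frac1M\sum_te^{-h_t+2\lambda}\sum_u\tr D_u^2\,T_t^\dagger(\sigma\ox\one)T_t\\
 &\le\frac1M\sum_te^{-h_t+2\lambda}\,\tr(\sigma\ox\one)T_tT_t^\dagger
 \ \le\ \frac1M\sum_te^{\bar h_t-h_t+4\lambda}\ \le\ \xi^2 .
\end{align*}

Applying Cauchy--Schwarz to each term of (\ref{eq:split}), we obtain
\begin{equation}\label{eq:final}
 \langle G,\one\rangle\le\|G\|\,(\sqrt p+4\eta)+\xi ,
\end{equation}
which is (\ref{eq:key}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:typ}]
The definition of $\Pi$ gives
\[
 \text{(i) }\ \Pi\tau\Pi\le e^{-H(\tau)+\lambda}\one,\qquad
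 \text{(ii) }\ \Pi\tau\Pi\le\tau,\qquad
 \text{(iii) }\ \Pi\le e^{H(\tau)+\lambda}\tau,
\]
and the same holds for $\Pi^E$ and $\tau^E$. For (\ref{eq:a}), apply (i) to $\tau$ and then (iii) to $\tau^E$. For (\ref{eq:b}), apply (ii) to $\tau$, trace out $R^n$, and apply (ii) to $\tau^E$. For (\ref{eq:c}), write $KK^\dagger=\Pi^E\Pi\,\Pi^E$, apply (iii) to $\tau$, trace out $R^n$, and apply (i) to $\tau^E$.

In both cases of (\ref{eq:d}), $\tau=\tau_1\ox\cdots\ox\tau_n$ is a product state, and for every function $g$,
\[
 \sum_i\tr\rho_{x_i}\,g(\tau_i)=\sum_i\tr\tau_i\,g(\tau_i).
\]
Measuring $-\log\tau$ on $\rho_\bx$ yields a sum of $n$ independent random variables. Taking $g=-\log$ shows that its mean is $H(\tau)$. Taking $g=\log^2$ shows that its variance is at most $dn$, because $s\log^2s\le1$ on $(0,1]$. By Chebyshev's inequality,
\[
 \|(\one-\Pi)\sqrt{\rho_\bx}\|_2^2=\tr(\one-\Pi)\rho_\bx\le dn/\lambda^2=\eta^2 .
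\]
The same reasoning on the marginals gives this bound for $\Pi^E$. Finally, $\one-K=(\one-\Pi^E)+\Pi^E(\one-\Pi)$, and the triangle inequality gives (\ref{eq:d}).
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
The estimates (\ref{eq:a}) and (\ref{eq:c}) take the place of the two smooth conditional entropies in~\cite{Winter16}, and the identity (\ref{eq:split}) takes the place of the chain rules. Because $T$ may depend on the transmitted word, the reduction to constant type becomes a sum over $t$. The remaining remarks are not needed for the proof.

The range of errors cannot be extended beyond the circle $\epsilon^2+\delta^2=1$, unless $P(W)$ equals the classical capacity $C(W)$ of Bob's channel. This is the no-go region of~\cite{Winter16}, and the argument there runs as follows. With probability $\delta^2$, Alice encodes her message with a capacity-achieving code for Bob; otherwise she sends a fixed word. The privacy error is then at most $\delta$, and the transmission error is at most $\sqrt{1-\delta^2}+o(1)$. So the rate $C(W)$ is achievable as soon as $\epsilon>\sqrt{1-\delta^2}$.

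The bound (\ref{eq:main}) covers $\epsilon=0$ and $\delta=0$, but the rate $P(W)$ need not be achievable there. Give Bob and Eve binary symmetric channels with crossover probabilities $a$ and $b$, where $0<a<b<\frac12$. Then $W$ is degraded and $P(W)>0$. If $\epsilon=0$, then $M=1$, since every output is possible under every message. If $\delta=0$, then all messages have the same input distribution, since Eve's transition matrix is invertible, and so $M\le1/(1-\epsilon^2)$.

The proof also handles privacy in trace distance, the criterion of~\cite{HTW}. Let $\theta=\frac1{2M}\sum_u\|\omega_u-\sigma\|_1<1$, and assume again by continuity that the $\rho_x$ are invertible. The derivation of (\ref{eq:final}) works for any Hermitian $G_u$ on $E^n$ with $G_u\omega_uG_u\le\sigma$. Following Regula, Lami and Datta~\cite{RLD}, define $G_u$ by (\ref{eq:G}) with $\omega_u$ replaced by $A_u=\sigma+(\omega_u-\sigma)_+$. From $\omega_u\le A_u$ we get $G_u\omega_uG_u\le G_uA_uG_u=\sigma$. From $\sigma\le A_u$ and operator monotonicity of the square root we get $0\le G_u\le\one$. Hence
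\[
 \tr(\one-G_u^2)\omega_u\le\tr(\one-G_u^2)A_u=\tr(\omega_u-\sigma)_+ ,
\]
and so $\langle G,\one\rangle\ge\|G\|^2\ge1-\theta$. Dividing (\ref{eq:final}) by $\|G\|$ yields
\[
 \sqrt{1-\theta}\le\sqrt p+4\eta+\frac{\xi}{\sqrt{1-\theta}} .
\]
Take $\lambda$ to be a large multiple of $\sqrt n$. It follows that $\log M\le nP(W)+O(\sqrt n)$ whenever $p+\theta$ is bounded by a constant less than $1$. This is the error region of~\cite{HTW}, here for degraded cqq-channels without feedback; at the level of rates it is contained in~\cite[Cor.~5.3]{CHT}.

We have made no attempt to optimize the constant in (\ref{eq:main}), and we leave open the exact coefficient of $\sqrt n$.

\begin{thebibliography}{99}
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.} 54(8):1355--1387, 1975.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory} 24(3):339--348, 1978.
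\bibitem{Devetak} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory} 51(1):44--55, 2005.
\bibitem{CWY} N.~Cai, A.~Winter and R.~W. Yeung, ``Quantum privacy and quantum wiretap channels,'' \emph{Probl. Inf. Transm.} 40(4):318--336, 2004.
\bibitem{TB} V.~Y.~F. Tan and M.~R. Bloch, ``Information spectrum approach to strong converse theorems for degraded wiretap channels,'' arXiv:1406.6758, 2014.
\bibitem{HTW} M.~Hayashi, H.~Tyagi and S.~Watanabe, ``Strong converse for a degraded wiretap channel via active hypothesis testing,'' arXiv:1410.0443, 2014.
\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.
\bibitem{Winter16} A.~Winter, ``\,`Pretty strong' converse for the private capacity of degraded quantum wiretap channels,'' \emph{Proc. ISIT 2016}, pp.~2858--2862; arXiv:1601.06611.
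\bibitem{MW} C.~Morgan and A.~Winter, ``\,`Pretty strong' converse for the quantum capacity of degradable channels,'' \emph{IEEE Trans. Inf. Theory} 60(1):317--333, 2014.
\bibitem{Wilde} M.~M. Wilde, ``An exponential strong converse for private communication over degradable quantum channels,'' arXiv:2609.32515, 2026.
\bibitem{Kondra} T.~V. Kondra, R.~Brinster, H.~Kampermann, D.~Bru{\ss} and N.~Wyderka, ``Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels,'' arXiv:2608.01308, 2026.
\bibitem{BT} S.~Beigi and M.~Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771, 2026.
\bibitem{CHT} H.-C. Cheng, C.~Hirche and M.~Tomamichel, ``The exact strong converse exponent for private communication over quantum channels,'' arXiv:2609.38144, 2026.
\bibitem{DS} I.~Devetak and P.~W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.} 256:287--303, 2005.
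\bibitem{Winter99} A.~Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inf. Theory} 45(7):2481--2485, 1999.
\bibitem{Wolfowitz} J.~Wolfowitz, ``The coding of messages subject to chance errors,'' \emph{Illinois J. Math.} 1(4):591--606, 1957.
\bibitem{FC} C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.} 3:345--356, 1995.
\bibitem{DR} N.~Datta and R.~Renner, ``Smooth entropies and the quantum information spectrum,'' \emph{IEEE Trans. Inf. Theory} 55(6):2807--2815, 2009.
\bibitem{DBWR} F.~Dupuis, M.~Berta, J.~Wullschleger and R.~Renner, ``One-shot decoupling,'' \emph{Commun. Math. Phys.} 328:251--284, 2014.
\bibitem{RLD} B.~Regula, L.~Lami and N.~Datta, ``Tight relations and equivalences between smooth relative entropies,'' arXiv:2501.12447, 2025.
\end{thebibliography}

\end{document}
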